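# Efficient mean estimation with data missing at random for functional covariables: almost every regression operator or almost every propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of a bounded response which is missing at random. The covariable takes values in any separable semi-metric space, and the propensity score is bounded below by a known positive constant. Given any prior on the regression operator and any prior on the propensity score, we construct one averaged estimate which is root-$n$ consistent, asymptotically normal and semiparametrically efficient in each of three situations: for almost every regression operator, the propensity score and the covariable law being fixed arbitrarily; for almost every propensity score, the regression operator and the covariable law being fixed arbitrarily; and whenever two pilot estimates, fitted to binary-coded responses, satisfy a product-rate condition. The first two need no smoothness, entropy or small ball condition. They apply even when neither function can be estimated at a polynomial rate. The exceptional null sets cannot be removed in general. When the two functions are random with mutual information at most $I\le n$, a second estimate has mean squared error $O((1+I)/n)$, and the exponent of $I$ cannot be lowered.

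**Keywords:** averaged non-parametric estimates; missing at random; functional covariable; double protection; semiparametric efficiency; mutual information

## 1. Introduction

Suppose that a covariable $\mathbf X$, for instance a curve, is recorded on every unit of a study, whereas the response $Y$ is recorded only when an indicator $A$ equals one. The target is $\mu=\mathbb E[Y]$. When responses are missing at random (MAR), that is, when $A$ and $Y$ are independent given $\mathbf X$, one has

$$\mu=\mathbb E[r(\mathbf X)]=\mathbb E\Big[\frac{AY}{\pi(\mathbf X)}\Big],\qquad r(\chi)=\mathbb E[Y|\mathbf X=\chi],\quad \pi(\chi)=\mathbb E[A|\mathbf X=\chi].$$

One may therefore average an estimate of the regression operator $r$ [1], weight by an estimate of the propensity score $\pi$ [2], or combine the two in a doubly protected estimate [3].

Ferraty, Sued and Vieu [4] carried the first two methods over to functional data. They put forward the thesis that averaging makes infinite dimension harmless, and left asymptotic normality and the bootstrap open. Their hypotheses, however, force $\mathbf X$ to lie in a set of finite Hausdorff dimension (see Section 5.2). It remains to know in what sense the thesis holds for a covariable such as Brownian motion.

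It cannot hold uniformly over large models [5]. Over Hölder classes on $\mathbb R^p$, the root-$n$ rate requires the smoothness indices of $r$ and $\pi$ to add up to at least $p/2$ [6]. The usual efficiency theorems accordingly ask that something be well estimable. The standard condition is that the product of the two estimation errors be $o(n^{-1/2})$ [7]. The score $\pi$ may be left unrestricted if $r$ lies in a suitable reproducing kernel Hilbert space [8,9], or in a well-approximating class of small complexity [10]. Bayesian efficiency theorems also use smoothness or rate conditions [11,12]. With functional covariables, non-parametric rates are typically slower than any power of $n$.

The closest earlier work is that of Ritov, Bickel, Gamst and Kleijn [13]. They observe that the posterior of $r$ does not involve $\pi$. They also prove a version of Doob's theorem: if a uniformly root-$n$ consistent estimate exists, the posterior is root-$n$ consistent with prior probability one. Since the Horvitz–Thompson estimate is available when $\pi$ is known, the idea that the root-$n$ *rate* is attainable for almost every $r$ is essentially theirs. This gives neither a limit law nor a confidence interval at a fixed $r$, and it offers no protection when the prior on $r$ is wrong.

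We obtain the efficient limit law, together with a new form of double protection. For a bounded response and a known lower bound on $\pi$, a single estimate is efficient as soon as *either* function is typical for its prior, the other being any fixed measurable function. The priors are arbitrary, and the user need not know which one is appropriate. The same estimate remains efficient under a product-rate condition on two given pilot estimates, even if both priors are wrong.

The estimate is defined in Section 2 and studied in Section 3. Section 4 shows what happens when the two functions are allowed to depend on each other, and treats a Gaussian example. Comments are gathered in Section 5 and technical proofs in the appendix.

## 2. The functional MAR model and the estimate

### 2.1. *The model*

Let $(\mathbf X_i,Y_i,A_i)$, $i\ge1$, be independent copies of $(\mathbf X,Y,A)$, where $\mathbf X$ has an unknown law $P$ on a semi-metric space $(\mathcal F,d)$. We observe $(\mathbf X_i,A_i,A_iY_i)$ for $i\le n$. Throughout, $0\le Y\le1$ and $\pi\ge\delta$. Put $w=1/\pi$ and

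$$\psi_i=r(\mathbf X_i)+A_iw(\mathbf X_i)\{Y_i-r(\mathbf X_i)\},\qquad \sigma^2=\operatorname{Var}(\psi_1).$$

The number $\sigma^2$ is the semiparametric efficiency bound [3,14]. We call an estimate $\hat\mu$ *efficient* at a given law if, under that law,

$$\hat\mu=\frac1n\sum_{i=1}^n\psi_i+o_P(n^{-1/2}).\tag{1}$$

To avoid modelling the conditional law of $Y$, we code each observed response as $S_i=1\{V_i\le Y_i\}$, where the $V_i$ are auxiliary independent uniform variables on $(0,1)$. Then $\mathbb E[S_i|\mathbf X_i,A_i]=r(\mathbf X_i)$, and $S_i=Y_i$ if $Y$ is binary. Let $\mathcal H_i$ be the $\sigma$-field generated by $(\mathbf X_j,A_j,A_jS_j)$, $j<i$.

### 2.2. *Two priors and two pilot estimates*

The user chooses a family $(r_\theta)$ of regression operators with a prior $\Pi$, and a family $(\pi_\tau)$ of propensity scores with a prior $\Pi'$. The parameters range over arbitrary measurable spaces. The posteriors before observation $i$ are

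$$\Pi_i(d\theta)\propto\prod_{j<i,\;A_j=1}r_\theta(\mathbf X_j)^{S_j}\{1-r_\theta(\mathbf X_j)\}^{1-S_j}\,\Pi(d\theta),$$

$$\Pi'_i(d\tau)\propto\prod_{j<i}\pi_\tau(\mathbf X_j)^{A_j}\{1-\pi_\tau(\mathbf X_j)\}^{1-A_j}\,\Pi'(d\tau).$$

If a normalizing constant vanishes, the prior is used instead. Write $\bar\pi_i=\int\pi_\tau\,\Pi'_i(d\tau)$.

The user also chooses $\mathcal H_i$-measurable pilot estimates $\check r_i$ of $r$ and $\check w_i$ of $w$. These may be functional kernel estimates, the output of any learning method, or constants.

### 2.3. *An averaged estimate based on self-correction*

Our estimate is

$$\hat\mu=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=\hat r_i(\mathbf X_i)+A_i\hat w_i(\mathbf X_i)\{Y_i-\hat r_i(\mathbf X_i)\},\tag{2}$$

with $\mathcal H_i$-measurable $\hat r_i$ and $\hat w_i$. This sequential form is known [15]. What matters is the choice of $\hat r_i$ and $\hat w_i$.

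Once these two functions are available, we form three kernels. With $g^{\otimes2}(\chi,\chi')=g(\chi)g(\chi')$, they are

$$L_{i,1}=\int(r_\theta-\hat r_i)^{\otimes2}\,\Pi_i(d\theta),\qquad L_{i,2}=\int(1-\pi_\tau\hat w_i)^{\otimes2}\,\Pi'_i(d\tau),\qquad L_{i,3}=\frac{L_{i,2}}{\bar\pi_i^{\otimes2}}.\tag{3}$$

The same recursion is used for both functions. Let $(f,U_i,M)$ stand for either $(r,A_iS_i,1)$ or $(w,1,1/\delta)$. Each of the two cases has its own candidates $f_{i,k}$ and weights $p_{i,k}$, $k\ge1$. Starting from $p_{1,k}=2^{-k}$, set

$$\hat f_i=\sum_{k\ge1}p_{i,k}f_{i,k},\qquad \xi_i=U_i-A_i\hat f_i(\mathbf X_i),$$

$$p_{i+1,k}=p_{i,k}\Big\{1+\frac{\delta^3}{2}\,\xi_i\,(f_{i,k}-\hat f_i)(\mathbf X_i)\Big\}.\tag{4}$$

The first three candidates correct the *previous aggregate*. For $k=1,2,3$, put $f_{1,k}=0$ and

$$f_{i+1,k}=\big[\hat f_i+\delta^4\xi_i\,L_{i,k}(\mathbf X_i,\cdot)\big]_0^M,\tag{5}$$

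where $[\,\cdot\,]_0^M$ is pointwise truncation to $[0,M]$. The fourth candidate is the pilot, $f_{i,4}=\check f_i$. For $k\ge5$, put $f_{i,k}=M\varphi_k$, where $(\varphi_k)$ lists the simple functions with rational values in $[0,1]$ on a countable algebra generating the Borel sets. This list is $L^2(P)$-dense among $[0,1]$-valued measurable functions, for every $P$.

All candidates take values in $[0,M]$, and $|\xi_i|\le1/\delta$. Hence the factor in (4) lies in $[1/2,3/2]$, and the weights remain positive with sum one.

Rule (4) is a multiplicative update of the type studied in [16]. Correcting a predictor along directions correlated with its residual is the principle of multicalibration [17], applied to mean estimation in [18]. Here the directions are the posterior error kernels (3), and each kernel is used to correct *both* functions.

### 2.4. *Assumptions and notation*

- **H0** The space $(\mathcal F,d)$ is separable and carries its Borel $\sigma$-field.
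- **H1** The MAR condition holds and $0\le Y\le1$.
- **H2** One has $\pi\ge\delta$ for a known $\delta\in(0,1]$.
- **H3** The maps $(\theta,\chi)\mapsto r_\theta(\chi)\in[0,1]$ and $(\tau,\chi)\mapsto\pi_\tau(\chi)\in[\delta,1]$ are measurable. The pilots $\check r_i\in[0,1]$ and $\check w_i\in[0,1/\delta]$ are jointly measurable in $\chi$ and the coded past.

Let $dQ=\pi\,dP$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$. Note that $\delta P\le Q\le P$. For a bounded kernel $L$, write

$$L[g]=\iint L\,g^{\otimes2}\,dQ\,dQ,\qquad |L|^2=\iint L^2\,dP\,dP.$$

In both cases of Section 2.3 one has $\mathbb E[U_i|\mathbf X_i]=(\pi f)(\mathbf X_i)$. Consequently, for any bounded $\mathcal H_i$-measurable function $g$,

$$\mathbb E[\xi_i\,g(\mathbf X_i)\,|\,\mathcal H_i]=\langle f-\hat f_i,g\rangle.\tag{6}$$

## 3. Root-$n$ efficiency

In the following result the true law is fixed as $n$ grows. In its conclusions, the priors serve only to measure the set of laws at which the estimate may fail.

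**Theorem 1.** *Assume (H0)–(H3).*

*(a) Fix any $P$ and any $\pi$. For $\Pi$-almost every $\theta$, the estimate $\hat\mu$ is efficient at every law with components $(P,\pi,r_\theta)$. Moreover,*

$$\sup_{n\ge1}\,n\,\mathbb E(\hat\mu-\mu)^2\le C(\theta),\qquad\text{where}\quad\int C\,d\Pi\le22\,\delta^{-9}.$$

*(b) Fix any $P$ and any $r$. For $\Pi'$-almost every $\tau$, the estimate $\hat\mu$ is efficient at every law with components $(P,\pi_\tau,r)$. The bound in (a) holds with $\tau,\Pi'$ in place of $\theta,\Pi$.*

*(c) Whatever the priors, $\hat\mu$ is efficient at every law under which*

$$\Big(1+\sum_{i\le n}\mathbb E\|\check r_i-r\|^2\Big)\Big(1+\sum_{i\le n}\mathbb E\|\check w_i-w\|^2\Big)=o(n).\tag{7}$$

*In all three situations, $\sqrt n(\hat\mu-\mu)\to\mathcal N(0,\sigma^2)$ in distribution, and $n^{-1}\sum_i(Z_i-\hat\mu)^2\to\sigma^2$ in probability. If $\hat\mu^*$ is the mean of $n$ draws with replacement from $Z_1,\dots,Z_n$, the conditional law of $\sqrt n(\hat\mu^*-\hat\mu)$ converges weakly to $\mathcal N(0,\sigma^2)$ in probability.*

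The constant $22\delta^{-9}$ depends neither on the space nor on the priors. Condition (7) holds if both pilots have root mean squared error $o(n^{-1/4})$. It also holds if these errors are $O(n^{-a})$ and $O(n^{-b})$ with $a,b>0$ and $a+b>1/2$.

The proof uses three lemmas, valid for every law satisfying (H0)–(H3) and proved in the appendix.

*Proof of Theorem 1.*

(i) *General considerations.* The first lemma compares the aggregate with each candidate.

**Lemma 2.** *For $f\in\{r,w\}$ and all $k,n\ge1$,*

$$\sum_{i\le n}\mathbb E\|f-\hat f_i\|^2\le\sum_{i\le n}\mathbb E\|f-f_{i,k}\|^2+3k\delta^{-3}.$$

The sums in Lemma 2 may grow almost linearly in $n$. For the candidates (5), however, the same errors appear on both sides and cancel. What is left involves no rate of estimation.

**Lemma 3.** *For $f\in\{r,w\}$, $k\in\{1,2,3\}$ and $n\ge1$,*

$$2\sum_{i\le n}\mathbb E\,L_{i,k}[f-\hat f_i]\le\delta^2\sum_{i\le n}\mathbb E|L_{i,k}|^2+10\,\delta^{-7}.$$

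Up to its sign, the conditional bias of $Z_i$ is

$$b_i=\langle r-\hat r_i,\,w-\hat w_i\rangle=\int(r-\hat r_i)(1-\pi\hat w_i)\,dP.$$

Put $\Lambda(P,\pi,r)=\sum_{i\ge1}\mathbb E b_i^2$. This quantity involves only the coded data, so it depends on the law only through $(P,\pi,r)$.

**Lemma 4.** *For all $n$, one has $n\,\mathbb E(\hat\mu-\mu)^2\le2\delta^{-2}+2\Lambda(P,\pi,r)$. If*

$$\sum_{i\le n}\mathbb E|b_i|=o(\sqrt n),\tag{8}$$

*then (1) and the three limit statements at the end of Theorem 1 hold. Condition (8) is satisfied whenever $\Lambda(P,\pi,r)<\infty$.*

For (a) and (b), it is therefore enough to show that the prior mean of $\Lambda$ is at most $10\delta^{-9}$.

(ii) *Proof of (a).* Fix $(P,\pi)$, draw $\theta$ from $\Pi$ and let $r=r_\theta$. In this step, expectations include $\theta$. Lemma 3 remains valid after this integration, since for fixed $n$ all its terms are bounded.

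Given $\mathbf X$, the likelihood of one coded observation is

$$\pi^A(1-\pi)^{1-A}\,\{r^S(1-r)^{1-S}\}^A.\tag{9}$$

So $\Pi_i$ is the conditional law of $\theta$ given $\mathcal H_i$, whatever $P$ and $\pi$ are. The measure $Q$ is fixed and $w-\hat w_i$ is $\mathcal H_i$-measurable. Hence

$$\mathbb E\big[L_{i,1}[r-\hat r_i]\,\big|\,\mathcal H_i\big]=\iint L_{i,1}^2\,dQ\,dQ\ge\delta^2|L_{i,1}|^2,\tag{10}$$

$$\mathbb E[b_i^2\,|\,\mathcal H_i]=L_{i,1}[w-\hat w_i].\tag{11}$$

Lemma 3 with $f=r$ and $k=1$, combined with (10), gives

$$\delta^2\sum_{i\le n}\mathbb E|L_{i,1}|^2\le10\delta^{-7}.$$

Lemma 3 with $f=w$ and $k=1$, combined with (11), then gives $\sum_{i\le n}\mathbb Eb_i^2\le10\delta^{-7}$. By monotone convergence,

$$\int\Lambda(P,\pi,r_\theta)\,\Pi(d\theta)\le10\delta^{-7}.\tag{12}$$

(iii) *Proof of (b).* Fix $(P,r)$, draw $\tau$ from $\Pi'$ and let $\pi=\pi_\tau$. Expectations now include $\tau$. By (9), the conditional law of $\tau$ given $\mathcal H_i$ is $\Pi_i'$.

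This time $Q$ is random. But $(w-\hat w_i)\,dQ=(1-\pi_\tau\hat w_i)\,dP$, so that

$$\mathbb E\big[L_{i,2}[w-\hat w_i]\,\big|\,\mathcal H_i\big]=|L_{i,2}|^2.$$

Lemma 3 with $f=w$ and $k=2$ gives $\sum_{i\le n}\mathbb E|L_{i,2}|^2\le10\delta^{-7}$. Since $\bar\pi_i\ge\delta$, it follows that

$$\sum_{i\le n}\mathbb E|L_{i,3}|^2\le10\delta^{-11}.\tag{13}$$

The function $u_i=r-\hat r_i$ is $\mathcal H_i$-measurable, and by (3),

$$L_{i,3}[u_i]=\int\Big(\int u_i\,(1-\pi_{\tau'}\hat w_i)\,\frac{\pi_\tau}{\bar\pi_i}\,dP\Big)^2\Pi'_i(d\tau').$$

The conditional mean of $\pi_\tau/\bar\pi_i$ given $\mathcal H_i$ is identically one. Jensen's inequality in $\tau$ therefore yields

$$\mathbb E\big[L_{i,3}[u_i]\,\big|\,\mathcal H_i\big]\ge\int\Big(\int u_i(1-\pi_{\tau'}\hat w_i)\,dP\Big)^2\Pi'_i(d\tau')=\mathbb E[b_i^2\,|\,\mathcal H_i].$$

Apply Lemma 3 with $f=r$ and $k=3$, and use (13). We obtain $2\sum_{i\le n}\mathbb Eb_i^2\le10\delta^{-9}+10\delta^{-7}$, whence

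$$\int\Lambda(P,\pi_\tau,r)\,\Pi'(d\tau)\le10\delta^{-9}.$$

(iv) *Proof of (c).* By the Cauchy–Schwarz inequality,

$$\Big(\sum_{i\le n}\mathbb E|b_i|\Big)^2\le\sum_{i\le n}\mathbb E\|r-\hat r_i\|^2\;\sum_{i\le n}\mathbb E\|w-\hat w_i\|^2.$$

Lemma 2 with $k=4$ and condition (7) show that the right-hand side is $o(n)$. This is (8), and the theorem is proved. ∎

## 4. Some limits of the result

### 4.1. *Dependence between the two functions*

In Theorem 1(a), the score is fixed before the regression operator is drawn. Suppose now that $(\theta,\tau)$ has a joint law $J$ with marginals $\Pi$ and $\Pi'$, and that the data follow $(P,\pi_\tau,r_\theta)$. Write $\mathbb E_J$ for the expectation over both parameters and data.

By (12) and Tonelli's theorem, $\hat\mu$ is efficient $J$-almost surely whenever $J\ll\Pi\otimes\Pi'$. This covers every $J$ with finite mutual information

$$I(J)=\mathrm{KL}(J\,\|\,\Pi\otimes\Pi').$$

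The next result gives the cost of dependence at a given sample size. The upper bound is attained by a plain average of predicted values,

$$\hat\mu_{\rm Reg}=\frac1n\sum_{i=1}^n\int r_\theta(\mathbf X_i)\,\Pi_{n+1}(d\theta),$$

which uses no feature of $J$ other than its marginal $\Pi$.

**Theorem 5.** *Assume (H0)–(H3).*

*(a) For every $P$, $J$ and $n$,*

$$\mathbb E_J(\hat\mu_{\rm Reg}-\mu)^2\le\frac{16\,\{1+I(J)\}}{\delta^2n}.$$

*(b) Let $P$ be non-atomic and $\delta\le1/2$. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. For all $n\ge1$ and $0\le I\le n$, there exist families $(r_\theta)$, $(\pi_\tau)$ and a law $J$ with $I(J)\le I$ such that, with a binary response, every estimate $T$ satisfies*

$$\mathbb E_J(T-\mu)^2\ge c_\varepsilon\,\frac{(1+I)^{1-\varepsilon}}{n}.$$

*This holds even if $T$ may depend on $P$ and $J$.*

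Part (a) combines the observation of [13] with a change of measure familiar from [19]. Part (b) uses moment matching, which was applied to discrete covariables in [20].

### 4.2. *A Gaussian covariable*

Say that a sequence of errors has a *polynomial rate* at a given law if it is $O_P(n^{-\varepsilon})$ for some $\varepsilon>0$.

**Proposition 6.** *Let $P$ be a centred Gaussian law on a separable Hilbert space, with covariance of infinite rank, and let $Y$ be binary. There exist a prior $\Pi$ and families of $1$-Lipschitz functions $(r_\theta)$, $(\pi_\theta)$, satisfying (H3) with $\delta=1/4$, such that:*

*(a) For any sequence of estimates of $r$, or of $\pi$, the set of $(\theta,\tau)$ for which the $L^2(P)$ error has a polynomial rate at $(P,\pi_\tau,r_\theta)$ is $\Pi\otimes\Pi$-null.*

*(b) For any sequence of estimates of $\mu$, the set of $\theta$ for which the error has a polynomial rate at $(P,\pi_\theta,r_\theta)$ has $\Pi$-measure at most $1/2$.*

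Take $\Pi'=\Pi$. For almost every pair in (a), the estimate $\hat\mu$ is efficient, although no polynomial rate is available for either function. Part (b) has the same marginals and differs only in the coupling. It shows that, for any estimate, the null sets in Theorem 1 must in general depend on the other function. It also rules out root-$n$ consistency at all Lipschitz pairs for such a covariable. The construction adapts the perturbation arguments of [5,6,21].

## 5. Discussion

### 5.1. *On the choice of the priors*

One may take $r_\theta=\operatorname{expit}(G_\theta)$, where $G$ is any measurable random field indexed by curves, however rough. If $\Pi=\sum_m2^{-m}\Pi^{(m)}$, a $\Pi$-null set is null for every $\Pi^{(m)}$. One estimate is thus protected by any countable list of priors on $r$ and on $\pi$, provided that one item in the list is appropriate.

Drawing the two functions independently does not remove selection bias. For each realized pair, the mean of the observed responses has asymptotic bias $\operatorname{Cov}(r(\mathbf X),\pi(\mathbf X))/\mathbb E[A]$. Independence concerns the way the two functions arise, as in the principle of independent causal mechanisms [22].

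### 5.2. *Comments on the hypotheses*

In [4], every ball of radius $h$ centred in the set $\mathcal S_{\mathcal F}$ carrying $\mathbf X$ has probability at least $C\phi(h)$. The bandwidth satisfies $\sqrt n\,\phi(h)\to\infty$ and $\sqrt n\,h^b=O(1)$, where $b$ is a Lipschitz order. Hence $\phi(h)/h^b\to\infty$. A maximal $2h$-separated subset of $\mathcal S_{\mathcal F}$ then has $o(h^{-b})$ points, so $\mathcal S_{\mathcal F}$ has zero $b$-dimensional Hausdorff measure. Theorem 1 places no restriction on $P$.

On the other hand, we need a bounded response and a known $\delta$, which [4] does not. Our limit theorems are pointwise in the law. The constants have not been optimized. The estimate requires posterior computations and a countable mixture, and we have not studied it numerically.

### 5.3. *On other mean functionals*

Theorem 1 applies to $\mathbb E[g(Y)]$ for any fixed bounded $g$, after rescaling and with a prior on $\mathbb E[g(Y)|\mathbf X]$. Applied to each arm of an unconfounded study with bounded outcomes and $\delta\le\pi\le1-\delta$, it gives an efficient estimate of the average treatment effect. For this it suffices that one of (a)–(c) applies in each arm.

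### 5.4. *On the role of averaging*

The thesis of [4] fails for the class of all Lipschitz pairs, by Proposition 6(b). Under (H0)–(H3) it holds almost surely, for any prior on either function, with a suitably built average. Theorem 5 measures the passage between these two situations. Up to an arbitrarily small power, the worst Bayes risk is that of a parametric problem whose dimension is one plus the information shared by $r$ and $\pi$.

## Appendix: Technical proofs

### A.1. *Proof of Lemma 2*

Put $g=f_{i,k}-\hat f_i$ and $z=\delta^3\xi_ig(\mathbf X_i)/2$, so that $|z|\le1/2$. By (6), the bound $|\xi_i|\le1/\delta$ and the inequality $P\le Q/\delta$,

$$\mathbb E[z|\mathcal H_i]=\frac{\delta^3}{2}\langle f-\hat f_i,g\rangle,\qquad \mathbb E[z^2|\mathcal H_i]\le\frac{\delta^3}{4}\|g\|^2.$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\mathbb E\Big[\log\frac{p_{i+1,k}}{p_{i,k}}\,\Big|\,\mathcal H_i\Big]\ge\frac{\delta^3}4\big(2\langle f-\hat f_i,g\rangle-\|g\|^2\big)=\frac{\delta^3}4\big(\|f-\hat f_i\|^2-\|f-f_{i,k}\|^2\big).$$

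Take expectations and sum over $i\le n$. The left-hand sides add up to at most $k\log2$, because $p_{1,k}=2^{-k}$ and $p_{n+1,k}\le1$. As $4\log2<3$, the lemma follows. ∎

### A.2. *Proof of Lemma 3*

Since $0\le f\le M$, the truncation in (5) can only decrease the distance to $f$. Expanding the square and using (6),

$$\mathbb E\big[\|f-f_{i+1,k}\|^2\,\big|\,\mathcal H_i\big]\le\|f-\hat f_i\|^2-2\delta^4L_{i,k}[f-\hat f_i]+\delta^6|L_{i,k}|^2.$$

Insert this, for $i\le n$, into Lemma 2 written with $n+1$ terms. The sum $\sum_{i\le n}\mathbb E\|f-\hat f_i\|^2$ cancels. Dropping the non-negative term $\mathbb E\|f-\hat f_{n+1}\|^2$, we get

$$2\delta^4\sum_{i\le n}\mathbb EL_{i,k}[f-\hat f_i]\le\delta^6\sum_{i\le n}\mathbb E|L_{i,k}|^2+\|f\|^2+9\delta^{-3}.$$

Now use $\|f\|^2\le\delta^{-3}$ and divide by $\delta^4$. ∎

### A.3. *Proof of Lemma 4*

Write

$$\Delta_i=Z_i-\psi_i=\{1-A_i\hat w_i(\mathbf X_i)\}(\hat r_i-r)(\mathbf X_i)+A_i(\hat w_i-w)(\mathbf X_i)\{Y_i-r(\mathbf X_i)\}.$$

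Given all variables with index smaller than $i$, the mean of $\Delta_i$ is $-b_i$, by MAR. Thus $\Delta_i+b_i$ and $Z_i-\mu+b_i$ are martingale differences. Also $Z_i=(1-c)\hat r_i(\mathbf X_i)+cY_i$ with $0\le c\le1/\delta$, so $|Z_i|\le1/\delta$. The first assertion follows from the orthogonality of martingale differences and from $(\sum_{i\le n}b_i)^2\le n\sum_{i\le n}b_i^2$.

Lemma 2 gives, for each $k\ge5$,

$$\limsup_n\frac1n\sum_{i\le n}\mathbb E\|f-\hat f_i\|^2\le\|f-M\varphi_k\|^2.$$

By density the left-hand side is zero, for $f=r$ and for $f=w$. Since

$$\mathbb E\Delta_i^2\le2\delta^{-3}\,\mathbb E\|r-\hat r_i\|^2+2\,\mathbb E\|w-\hat w_i\|^2,$$

we obtain

$$\frac1n\sum_{i\le n}\mathbb E\Delta_i^2\to0.\tag{A1}$$

Therefore $n^{-1/2}\sum_{i\le n}(\Delta_i+b_i)\to0$ in $L^2$. Together with (8), this proves (1), and the central limit theorem gives the normal limit.

The empirical standard deviations of $(Z_i)$ and $(\psi_i)$ differ by at most $(n^{-1}\sum_i\Delta_i^2)^{1/2}$. By (A1), the variance estimate is consistent.

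Resample $(Z_i)$ and $(\psi_i)$ with the same indices. The two centred bootstrap means, multiplied by $\sqrt n$, differ by a variable with conditional second moment at most $n^{-1}\sum_i\Delta_i^2$. For i.i.d. square-integrable variables such as the $\psi_i$, this bootstrap statistic has conditional limit $\mathcal N(0,\sigma^2)$ almost surely [23]. The bootstrap assertion follows from (A1).

Finally, if $\Lambda<\infty$, then for every $m$,

$$\limsup_n\,n^{-1/2}\sum_{i\le n}\mathbb E|b_i|\le\Big(\sum_{i>m}\mathbb Eb_i^2\Big)^{1/2}.$$

Letting $m\to\infty$ gives (8). ∎

### A.4. *Proof of Theorem 5*

(i) *Proof of (a).* Let $\mathbb E_0$ denote expectation when $(\theta,\tau)\sim\Pi\otimes\Pi'$, and let $\mathcal G$ be generated by $\mathcal H_{n+1}$ and $\tau$. By (9), the conditional law of $\theta$ given $\mathcal G$ is then $\Pi_{n+1}$. Set

$$R=\frac1n\sum_ir_\theta(\mathbf X_i),\qquad H=\frac1n\sum_i\frac{A_iS_i}{\pi_\tau(\mathbf X_i)}.$$

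Since $H$ is $\mathcal G$-measurable,

$$W:=\hat\mu_{\rm Reg}-\mu=\mathbb E_0[R-H\,|\,\mathcal G]+(H-\mu).$$

Given $(\theta,\tau)$, both $R-H$ and $H-\mu$ are averages of independent centred variables bounded in absolute value by $1/\delta$. Hoeffding's lemma and Jensen's inequality give, for all real $\lambda$,

$$\mathbb E_0e^{\lambda W}\le\tfrac12\mathbb E_0e^{2\lambda(R-H)}+\tfrac12\mathbb E_0e^{2\lambda(H-\mu)}\le\exp\Big(\frac{2\lambda^2}{n\delta^2}\Big).$$

Integrating over $\lambda\sim\mathcal N(0,n\delta^2/8)$ yields $\mathbb E_0\exp(n\delta^2W^2/16)\le\sqrt2$.

The laws of the parameters and coded data under $J$ and under $\Pi\otimes\Pi'$ have Kullback–Leibler divergence $I(J)$. The entropy inequality $\mathbb E_JF\le I(J)+\log\mathbb E_0e^F$, applied to $F=n\delta^2W^2/16$, proves (a).

(ii) *Proof of (b).* Fix an integer $m\ge1$ with $1/(m+1)\le\varepsilon$, and distinct points $t_0,\dots,t_m$ in $[1/2,3/4]$. Choose $h_0,\dots,h_m$ with $\max_l|h_l|=1$ and

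$$\sum_lh_lt_l^j=0,\qquad j=1,\dots,m.\tag{A2}$$

The Vandermonde matrix is invertible, so $\bar h=(m+1)^{-1}\sum_lh_l\neq0$. We may assume $\bar h>0$.

If $I<16/\bar h^2$, take $\pi\equiv1$ and let $r$ be a constant drawn uniformly from $[0,1]$. Then $I(J)=0$ and the Bayes risk is $1/\{6(n+2)\}$, which suffices.

Otherwise put $D=\lceil8nI^{1/(m+1)}\rceil$ and $\rho=(I/D)^{1/2}\le1/2$. Partition $\mathcal F$ into $D$ cells of equal probability. Draw a fair sign $\zeta$. Given $\zeta$, attach independently to each cell a pair $(s,l)\in\{-1,1\}\times\{0,\dots,m\}$ with probability

$$\frac{1+\zeta\rho\,s\,h_l}{2(m+1)}.\tag{A3}$$

On that cell set $r=1/2+s/4$ and $\pi=t_l$. Let $\theta$ collect the values $s$, and $\tau$ the values $l$.

Mutual information is at most the divergence from any product law. Compare $J$ with the product law obtained for $\rho=0$. Convexity and the bound $\mathrm{KL}\le\chi^2$ in each cell give $I(J)\le D\rho^2=I$. Moreover,

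$$\mathbb E[\mu|\zeta]=\tfrac12+\tfrac14\zeta\rho\bar h,\qquad \operatorname{Var}(\mu|\zeta)\le\frac1{16D}.$$

Given the covariables and $\zeta$, different cells produce independent data. Consider a cell containing at most $m$ sample points.

- If all its responses are missing, its likelihood does not involve $s$. The term containing $\zeta$ in (A3) then vanishes on summing over $s$.
- Otherwise its likelihood is a polynomial in $t_l$ of degree at most $m$ with no constant term. The same term then vanishes on summing over $l$, by (A2).

So the data of such a cell have the same law for $\zeta=1$ and $\zeta=-1$.

For any other cell, the divergence between the two data laws is at most that between the two laws (A3), which is at most $8\rho^2$. The expected number of these cells is at most $D(n/D)^{m+1}$. The total divergence is thus at most $8I(n/D)^{m+1}\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

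Every test of $\zeta$ therefore errs with probability at least $3/8$. Consequently $|T-\mathbb E[\mu|\zeta]|\ge\rho\bar h/4$ with at least that probability. By the triangle inequality and $I\ge16/\bar h^2$,

$$\{\mathbb E_J(T-\mu)^2\}^{1/2}\ge\frac{\rho\bar h}8-\frac1{4\sqrt D}\ge\frac{\rho\bar h}{16}.$$

Since $\rho^2\ge I^{1-1/(m+1)}/(9n)$, this proves (b). ∎

### A.5. *Proof of Proposition 6*

(i) *Construction.* Among the non-degenerate principal coordinates of $P$, choose disjoint blocks, the $k$th of size $k$. Tile the corresponding copy of $\mathbb R^k$ by the cubes of the lattice $\ell_k\mathbb Z^k$, where $\ell_k\le1$. Let $d_k(\chi)\le1/2$ be the distance from the $k$th block of $\chi$ to the boundary of its cube.

Group the cubes into pairs symmetric about the origin. The two cubes of each pair $c$ receive opposite signs $\pm\omega_{k,c}$. Define $g_k(\chi)$ as $2^{-k-3}d_k(\chi)$ times the sign of the cube. This function is $2^{-k-3}$-Lipschitz, and $\sum_k|g_k|\le1/16$.

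Let $\theta$ consist of independent fair signs $\omega_{k,c}$ and $\zeta_k$, and put

$$q_\theta=\frac14+\sum_kg_k,\qquad\pi_\theta=\frac12+\sum_k\zeta_kg_k,\qquad r_\theta=\frac{q_\theta}{\pi_\theta}.$$

Then $\pi_\theta\in[7/16,9/16]$ and $r_\theta\in[1/3,5/7]$. Both $q_\theta$ and $\pi_\theta$ are $1/8$-Lipschitz, so $r_\theta$ is $1$-Lipschitz.

Write $v_{k,c}=\int_cg_k^2\,dP$ and $v_k=\sum_cv_{k,c}$. These numbers do not depend on $\theta$. Let $m_k$ be the largest probability of a pair, and let $n_k=\lceil\ell_k^{-k/3}\rceil$.

The Gaussian density of the block is bounded, and bounded below near the origin. Hence, for fixed $k$ and small $\ell_k$,

$$m_k\le C_k\ell_k^k,\qquad v_{k,c}\le\ell_k^2m_k,\qquad v_k\ge c_k\ell_k^2.$$

We can therefore choose the $\ell_k$ so small that $(n_k)$ is strictly increasing and

$$n_k^2m_k\le\frac1k,\qquad n_k\max_cv_{k,c}\le\frac{v_k}k,\qquad v_k\ge\ell_k^3\ge n_k^{-9/k}.\tag{A4}$$

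In particular, $n_k^\varepsilon v_k\to\infty$ for every $\varepsilon>0$. Below, the sample size is $n_k$, and $q_0,\pi_0$ denote $q_\theta,\pi_\theta$ with their $k$th terms removed.

(ii) *Proof of (a).* Let $f$ be the function to be estimated and $\check f$ its estimate. Changing the sign $\omega_{k,c}$ in the parameter of $f$ modifies $f$ only on $c$. For the propensity score, the size of the change is $2|g_k|$. For the regression operator it is

$$\frac{2|g_k|(\pi_0-\zeta_kq_0)}{\pi_0^2-g_k^2}\ge\frac{|g_k|}4.$$

Thus at least one of the two values of this sign gives $\int_c(\check f-f)^2dP\ge v_{k,c}/64$.

Call a pair *empty* if it contains no sample point. Condition on the data and on all parameters except the level-$k$ signs of $f$ on the empty pairs. These signs remain independent and fair. Hence

$$\int(\check f-f)^2dP\ge\frac1{64}\sum_{c\text{ empty}}v_{k,c}\,\beta_c,$$

with conditionally independent Bernoulli$(1/2)$ variables $\beta_c$. By (A4), the sum has mean at least $(1-1/k)v_k/2$ and variance at most $v_k^2/k$. So the squared error exceeds $v_k/256$ with joint probability tending to one.

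At a parameter where the error has a polynomial rate, the probability of this event tends to zero. By Fatou's lemma, such parameters form a null set.

(iii) *Proof of (b).* Reflecting the $k$th block preserves $P$, $q_0$ and $\pi_0$, and changes $g_k$ into $-g_k$. Therefore

$$\mu=\int\frac{q_0\pi_0-\zeta_kg_k^2}{\pi_0^2-g_k^2}\,dP.$$

This does not depend on the signs $\omega_{k,c}$. Its two values for $\zeta_k=\pm1$ differ by at least $2v_k$.

By (A4), with probability at least $1-1/k$ no two sample points lie in the same level-$k$ pair. Condition on such covariables and on the parameters of all other levels. The three values of $(A_i,A_iY_i)$ have probabilities $1-\pi_\theta$, $\pi_\theta-q_\theta$ and $q_\theta$, evaluated at $\mathbf X_i$. These are affine in the level-$k$ sign at $\mathbf X_i$, and those signs are independent and fair. After averaging over them, the law of the data does not depend on $\zeta_k$.

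Any estimate therefore misses $\mu$ by at least $v_k$ with joint probability at least $(1-1/k)/2$. At a parameter where the error has a polynomial rate, the probability of such a miss tends to zero. Fatou's lemma bounds the measure of these parameters by $1/2$. ∎
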